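# ON THE NUMBER OF PARTICLES NEEDED BY McKEAN'S MAXWELLIAN GAS ON A GROUP

Claude

*Autonomous unpublished manuscript*

**Abstract** McKean's two-velocity gas is studied with velocities in an arbitrary finitely generated group. There is one collision per generation, and the $N$ particles start independently from a symmetric, finitely supported law. Let $h_T$ be the min-entropy at time $e^T$ of the continuous time random walk with that step law. We prove that, throughout the first $NT$ generations, the total variation error in the propagation of chaos is $O((h_T+\log N)^9/N)$. Conversely, a small error forces $h_T=O(N^4\log N)$. The constants depend on the number of tagged particles and on the weights of the initial law, but not on the group. The required population is therefore polynomially equivalent to the entropy. On a finite group $G$ the error is $O(\log^5(N|G|)/N)$ uniformly in time, although the limiting flow is not a contraction.

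**Keywords** Interacting particle systems, Maxwellian gases, uniform propagation of chaos, entropy, product replacement algorithm.

**AMS Subject Classification** Primary: 60K35, 60B15. Secondary: 82C40, 65C35.

## 1 Introduction

Particle systems are used to solve nonlinear equations on state spaces too large to enumerate. Two questions decide whether this works: how the population must grow with the time horizon, and how it must grow with the size of the space. General estimates do not depend on the space, but they deteriorate exponentially in time. Time-uniform estimates usually rest on a stability property of the limiting flow and inherit its constants. Here we answer both questions, up to polynomial equivalence, for McKean's Maxwellian gas on any finitely generated group, with a symmetric and finitely supported initial law. The answer is the entropy of an associated random walk.

Del Moral, Kouritzin and Miclo [5] prove finite horizon estimates for a general class of discrete generation systems, and time-uniform estimates under a contraction hypothesis. They also show that particle models of one flow can behave very differently over long times. Their Boltzmann type example is McKean's gas [11], in which a velocity $\pm1$ is multiplied by that of a random partner. For this model they obtain only the finite horizon estimate. We keep the multiplication rule, replace $\{-1,+1\}$ by a group, and let collisions occur one at a time. The resulting chain is also the product replacement algorithm of computational group theory [2].

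Section 2 describes the model, reviews earlier work and states the results. Section 3 controls the derivatives of the limiting flow by entropy. Section 4 contains a moment inequality, the finite horizon and uniform theorems, and two applications. The lower bound on the population is proved in section 5.

## 2 Background

### 2.1 Notation and Particle Model

Let $G$ be a group with identity $o$. Let $\eta_0$ be a probability measure on $G$ with $\eta_0(g)=\eta_0(g^{-1})$, whose support $S$ is finite and generates $G$. Put
$$b=\sum_{g\in S}1/\eta_0(g),$$
so that $b=|S|^2$ when $\eta_0$ is uniform on $S$. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change from line to line.

Elements of $\ell^1(G)$ are multiplied by convolution. We write $g$ for the Dirac mass at $g$, $1$ for the Dirac mass at $o$, and $\mu(f)=\sum_g\mu(g)f(g)$. Total variation is measured by $\|\cdot\|_1$.

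For $N\ge2$, the particle system is the following Markov chain $\xi_n=(\xi_n^1,\dots,\xi_n^N)$ on $G^N$. The coordinates of $\xi_0$ are independent with law $\eta_0$. From a configuration $x$, choose an ordered pair $i\ne j$ uniformly. Then replace $x^i$ by an element $y$ chosen uniformly from the list
$$x^ix^j,\qquad x^i(x^j)^{-1},\qquad x^jx^i,\qquad (x^j)^{-1}x^i. \tag{1}$$

Generation $n$ corresponds to time $n/N$ in the Boltzmann equation $\partial_t\eta_t=\eta_t^2-\eta_t$. Its solution is Wild's sum [21], $\eta_t=\Phi_t(\eta_0)$. For a symmetric probability measure $\mu$ we write this sum as
$$\Phi_t(\mu)=\mu R,\qquad R=(1+aL)^{-1}=\int_0^\infty e^{-s}p_{as}\,ds, \tag{2}$$
where $L=1-\mu$, $p_s=e^{-sL}$ and $a=e^t-1$. Thus $\eta_t$ is the law of a random walk after a geometric number of steps with mean $e^t$.

For $1\le q\le N$ and $T\in[0,\infty]$, the error of interest is
$$\varepsilon_{N,q}(T)=\sup_{n\le NT}\big\|\mathrm{Law}(\xi_n^1,\dots,\xi_n^q)-\eta_{n/N}^{\otimes q}\big\|_1 .$$
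We compare it with
$$h_T=-\log\pi_{e^T}(o),\qquad\text{where}\quad \pi_s=e^{-s(1-\eta_0)}. \tag{3}$$
By the Cauchy–Schwarz inequality $\pi_s$ is largest at $o$, so $h_T$ is a min-entropy. The spectral measure $\varrho$ of $1-\eta_0$ at $o$ satisfies
$$\pi_s(o)=\int_{[0,2]}e^{-sz}\varrho(dz). \tag{4}$$
Hence $s\mapsto-\log\pi_s(o)$ is nondecreasing, concave and zero at $s=0$. It is also at most $s$. We set $h_\infty=\lim_{T\to\infty}h_T=\log|G|$.

### 2.2 Existing Results

In the gas of [5, section 3.3.3], all particles collide simultaneously and a particle may choose itself as partner. That chain on $\{-1,+1\}^N$ is eventually absorbed at $(+1,\dots,+1)$, whereas its limiting flow tends to the uniform law if $0<\eta_0(+1)<1$. No time-uniform estimate is then possible. The moves (1) avoid this obstruction because they are invertible. The flow, however, is still not a contraction, since the uniform law on every finite subgroup is a fixed point.

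The interaction graph method of Graham and Méléard [7] gives bounds of the form $Cq^2e^{CT}/N$ on any state space. Time-uniform results based on stability of the flow include those of Mischler and Mouhot [12] for Kac's gas and of Cohen and Huffman [3] on a fixed finite space. As in these two works and [5], we telescope the error along the flow. The task here is to bound the resulting terms with no stability hypothesis, uniformly over groups.

Work on product replacement has concentrated on convergence to equilibrium. See Pak [14], the approach through property (T) in [9, 10], and Pillai and Smith [16]. Peres, Tanaka and Zhai [15] use a mean field approximation for a fixed finite group, with constants depending on that group. Our concern is the whole evolution, on groups that may be infinite or much larger than the population.

### 2.3 Statement of Main Results

Both theorems hold for every pair $(G,\eta_0)$ as in subsection 2.1.

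**Theorem 1** *For $N\ge2$, $1\le q\le N$ and $T\in[0,\infty]$,*
$$\varepsilon_{N,q}(T)\le C\,q^2\,b\ \frac{(h_T+\log N)^9}{N}. \tag{5}$$
*If $G$ is finite, then moreover*
$$\varepsilon_{N,q}(\infty)\le C\,q^2\,b\ \frac{\log^5(N|G|)}{N}. \tag{6}$$

**Theorem 2** *For $N\ge2$ and $T\in[0,\infty]$, if $\varepsilon_{N,1}(T)\le1/10$, then*
$$h_T\le C\,N^4\log(N|S|). \tag{7}$$

For bounded $b$, the population needed up to time $T$ therefore lies between two fixed powers of $h_T$. In particular, on every finite group a power of $\log|G|$ is both necessary and sufficient for accuracy at all times. Neither the diameter nor the spectral gap enters. The remark in subsection 4.3 shows that Shannon entropy may replace min-entropy, with different powers.

We do not claim that the exponents are optimal. The theorems concern time marginals of the chain (1), and the proofs use the symmetry of $\eta_0$.

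The proof of Theorem 1 assigns to each particle a "speed", which bounds its influence on the future of the flow. This speed is damped by the flow and is subadditive in collisions. Entropy bounds its mean square, and so takes the place of conservation of energy. An inequality of Povzner's type [18] then controls its fourth moment, which governs the error.

## 3 Estimates for the limiting flow

Elements $A\in\ell^1(G)$ act on $\ell^2(G)$ by left convolution, with adjoint $A^*(g)=A(g^{-1})$ and operator norm $\|A\|\le\|A\|_1$. Inequalities between self-adjoint elements refer to the operator order. Set
$$D_g=1-g,\qquad L_g=\tfrac12D_g^*D_g=1-\tfrac12(g+g^{-1}).$$
Then $0\le L_g\le2$, and
$$D_{gg'}=D_g+gD_{g'},\qquad D_{g^{-1}}=-g^{-1}D_g. \tag{8}$$
Call $\rho:G\to[0,\infty)$ a *length* if $\rho(g^{-1})=\rho(g)$ and $\rho(gg')\le\rho(g)+\rho(g')$. By (8), $g\mapsto\|D_gf\|_2$ is a length for each $f\in\ell^2(G)$. Consequently
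$$L_{gg'}\le2L_g+2L_{g'}. \tag{9}$$

In this section $\mu$ is a symmetric, finitely supported probability measure, so that $L=\sum_g\mu(g)L_g$.

### 3.1 Entropy Bounds

Write $\mathrm{Ent}$ for Shannon entropy. For $\gamma>0$ define
$$H_\gamma=\int_0^\infty\gamma e^{-\gamma s}\,\mathrm{Ent}(p_s)\,ds,\qquad \lambda_\gamma(g)=\int_0^\infty e^{-\gamma s}\|D_g\sqrt{p_s}\|_2^2\,ds .$$
The square root of $p_s$ is taken pointwise, and $\sqrt{\lambda_\gamma}$ is a length. The use of entropy increments to bound such gradients follows Erschler and Karlsson [6] and Ozawa [13].

**Lemma 3.1**

*(i) We have $\int_0^s\sum_g\mu(g)\|D_g\sqrt{p_u}\|_2^2\,du\le\mathrm{Ent}(p_s)$, and hence $\mu(\lambda_\gamma)\le H_\gamma$.*

*(ii) If $L_g\le k(L+\gamma')$ with $k,\gamma'\ge0$, then $\lambda_\gamma(g)\le k(H_\gamma+2\gamma'/\gamma)$.*

*(iii) For $g,g'\in G$,*
$$\gamma\|D_g(L+\gamma)^{-1}\|_1^2\le4\lambda_\gamma(g),\qquad \|D_g(L+\gamma)^{-1}D_{g'}^*\|_1\le8\sqrt{\lambda_\gamma(g)\lambda_\gamma(g')}.$$

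**Proof:** The entropy of $p_s$ is finite because $\mu$ has finite support. The measure $p_{s+u}$ is a mixture of translates of $p_s$. Writing $\mathrm{KL}$ for relative entropy, we get
$$\mathrm{Ent}(p_{s+u})-\mathrm{Ent}(p_s)=\sum_gp_u(g)\,\mathrm{KL}(gp_s\,|\,p_{s+u})\ge ue^{-u}\sum_g\mu(g)\|\sqrt{gp_s}-\sqrt{p_{s+u}}\|_2^2 .$$
So $\mathrm{Ent}(p_s)$ is nondecreasing, and almost everywhere its derivative is at least $\sum_g\mu(g)\|D_g\sqrt{p_s}\|_2^2$. Integration and Fubini's theorem give (i).

For (ii), use $\|D_g\sqrt{p_s}\|_2^2=2\langle\sqrt{p_s},L_g\sqrt{p_s}\rangle$ together with (i).

The Cauchy–Schwarz inequality gives $\|D_gp_s\|_1\le2\|D_g\sqrt{p_s}\|_2$. Insert this in
$$D_g(L+\gamma)^{-1}=\int_0^\infty e^{-\gamma s}D_gp_s\,ds$$
and in
$$D_g(L+\gamma)^{-1}D_{g'}^*=2\int_0^\infty e^{-2\gamma s}(D_gp_s)(D_{g'}p_s)^*\,ds. \tag{10}$$
The Cauchy–Schwarz inequality in $s$ then gives (iii). ■

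We will need entropy bounds for random measures $\mu$. They come from a single test vector satisfying the following condition.

$(\phi)$ *The function $\phi:G\to\mathbb R$ has $\|\phi\|_2=1$ and is supported on at most $e^\ell$ points, where $\ell\ge1$.*

Given such a function, put
$$d(g)=\langle\phi,L_g\phi\rangle=1-\langle\phi,g\phi\rangle\in[0,2],\qquad \delta=\mu(d).$$
Then $\sqrt d$ is a length, and $p_s(d)=\langle\phi,(1-p_s)\phi\rangle\le s\delta$. The next argument is close to one of Saloff-Coste and Zheng [19].

**Lemma 3.2** *Assume $(\phi)$ and $|\mathrm{supp}\,\mu|\le e^\ell$. Then $\mathrm{Ent}(p_s)\le C\ell(1+s\delta)$ and $H_\gamma\le C\ell(1+\delta/\gamma)$.*

**Proof:** Let $\rho=\sqrt{2d}$ and $B=\{\rho<1\}$. If $g\in B$, the supports of $\phi$ and $g\phi$ meet. Hence $|B|\le e^{2\ell}$.

Let $(X_u)$ be the continuous time walk with laws $p_u$, and let $\sigma$ be its exit time from $B$. Markov's inequality gives $\mathbb P(\rho(X_u)\ge1/2)\le8u\delta$. If $\sigma\le s$, then $\rho(X_s)\ge1/2$ or $\rho(X_\sigma^{-1}X_s)\ge1/2$. By the strong Markov property, $\mathbb P(\sigma\le s)\le16s\delta$.

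Suppose $s\delta\le1/32$, and recentre the walk at each exit. The number $\nu$ of exits by time $s$ satisfies $\mathbb P(\nu\ge k)\le2^{-k}$. It therefore has mean at most $1$ and entropy at most $\log4$. Given $\nu=k$, the variable $X_s$ lies in $(B\,\mathrm{supp}\,\mu)^kB$. Thus $\mathrm{Ent}(p_s)\le\log4+5\ell$. Subadditivity of entropy gives the bound for all $s$, and integration gives the bound on $H_\gamma$. ■

### 3.2 The Error in One Generation

Fix $t\ge0$, and take $a$ and $R$ from (2). Put $F_t(\mu)=\Phi_t(\mu)^{\otimes q}$ and $\Lambda=4+4\lambda_{1/a}$, with $\lambda_{1/a}=0$ if $a=0$. Define the linear map
$$\dot F[\Delta]=-(1+a)\sum_{k=1}^q\Phi_t(\mu)^{\otimes(k-1)}\otimes(R\Delta R)\otimes\Phi_t(\mu)^{\otimes(q-k)} .$$

**Lemma 3.3** *Let $\Delta=\sum_gc_gL_g$ be a finite sum, and let $z=\sum_g|c_g|\Lambda(g)$. Then $\|\dot F[\Delta]\|_1\le qz$. If $\mu'=\mu-\Delta$ is a probability measure, then*
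$$\|F_t(\mu')-F_t(\mu)-\dot F[\Delta]\|_1\le Cq^2z^2 .$$

**Proof:** Lemma 3.1(iii) and $\|D_gR\|_1\le2$ give
$$(1+a)\|D_gR\|_1^2\le\Lambda(g),\qquad a\|D_gRD_{g'}^*\|_1\le2\sqrt{\Lambda(g)\Lambda(g')} .$$
Expanding each factor $\Delta=\frac12\sum_gc_gD_g^*D_g$, we obtain
$$(1+a)a^{k-1}\|(R\Delta)^kR\|_1\le z^k/2,\qquad k\ge1. \tag{11}$$
The case $k=1$ gives the first assertion.

Let $R'=(1+aL+a\Delta)^{-1}$. Then
$$\Phi_t(\mu')-\Phi_t(\mu)=-(1+a)R\Delta R',\qquad R'=R-aR\Delta R'.$$
For $z\le1/2$, iterate the second identity in the first. The remainder after $k$ terms is bounded as in (11) by $\sqrt{1+a}\,z^{k+1}$, which tends to zero. Summing (11) yields
$$\|\Phi_t(\mu')-\Phi_t(\mu)\|_1\le4z,\qquad\|\Phi_t(\mu')-\Phi_t(\mu)+(1+a)R\Delta R\|_1\le9z^2 .$$
Both bounds also hold for $z>1/2$, because two probability measures are at distance at most $2$. Finally, on probability measures the first order Taylor remainder of $\alpha\mapsto\alpha^{\otimes q}$ is at most $\binom q2\|\alpha'-\alpha\|_1^2$. ■

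To a configuration $x\in G^N$ we associate
$$L(x)=\frac1N\sum_iL_{x^i},\qquad\mu(x)=1-L(x).$$
So $\mu(x)$ is the symmetrized empirical measure. When $x$ is fixed we write $L$ and $\mu$. Primes then denote values after one collision, and $\mathbb E_x$ averages over that collision. We put
$$\Delta=L'-L=(L_y-L_{x^i})/N.$$

**Lemma 3.4** *With $\Gamma=\frac1N\sum_iL_{x^i}^2-L^2$, we have*
$$N\,\mathbb E_x\Delta=L-L^2+\frac{\Gamma}{N-1},\qquad0\le\Gamma\le2L, \tag{12}$$
$$\|\mathbb E_xF_t(\mu')-F_{t+1/N}(\mu)\|_1\le\frac{Cq^2}{N^2}\big(1+\mu(\lambda_{1/a}^2)\big). \tag{13}$$

**Proof:** The average of $L_y$ over the list (1) is
$$L_{x^i}+L_{x^j}-\tfrac12(L_{x^i}L_{x^j}+L_{x^j}L_{x^i}).$$
Averaging over $i\ne j$ gives the identity in (12). The bounds on $\Gamma$ follow from $\Gamma=\frac1N\sum_i(L_{x^i}-L)^2$ and $L_g^2\le2L_g$.

Since $\Lambda(y)\le2\Lambda(x^i)+2\Lambda(x^j)$, Lemma 3.3 gives
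$$\|\mathbb E_xF_t(\mu')-F_t(\mu)-\dot F[\mathbb E_x\Delta]\|_1\le Cq^2\mu(\Lambda^2)/N^2 .$$
We also have
$$\Gamma=\sum_{g,g'}\mu(g)\mu(g')L_{gg'}-\tfrac12\sum_g\mu(g)L_{g^2},$$
so $\|\dot F[\Gamma]\|_1\le6q\,\mu(\Lambda)$.

Differentiating (2) shows that $\dot F[L-L^2]=\partial_tF_t(\mu)$. The equation $\partial_t\Phi_t=\Phi_t^2-\Phi_t$ gives $\|\partial_t^2F_t(\mu)\|_1\le Cq^2$. Taylor's formula in $t$ and (12) now prove (13). ■

## 4 Propagation of chaos

Lemma 3.1 bounds the first moment of $\lambda_{1/a}$, while (13) requires the second. That bound has to come from the dynamics.

### 4.1 A Moment Inequality

Let $\tau(A)=\langle\mathbf 1_{\{o\}},A\mathbf 1_{\{o\}}\rangle$ be the canonical trace on the von Neumann algebra of $G$. We use the standard facts that $\|A\|_{(r)}=\tau(|A|^r)^{1/r}$ is a unitarily invariant norm, is at most $\|A\|$, and satisfies Hölder's inequality [17].

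Assume $(\phi)$ with $\ell\ge\log(4N)$, and fix an even integer $r\in[\ell,\ell+2]$. For a configuration $x$ and numbers $\gamma>0$, $K\ge1$, define
$$M=L+\gamma,\qquad A_g=D_gM^{-1}D_g^*,\qquad\kappa(g)=\|A_g\|,$$
$$u(g)=\|A_g\|_{(r)},\qquad v(g)=Kd(g)/\gamma,\qquad w=(u^2+v^2)^{1/2}.$$
By (8), the functions $\sqrt\kappa=\|D_gM^{-1/2}\|$ and $\sqrt u=\|D_gM^{-1/2}\|_{(2r)}$ are lengths. So are $\sqrt v$ and, by Minkowski's inequality, $\sqrt w$. The last is the speed mentioned in subsection 2.3. Note also that
$$L_g\le\tfrac12\kappa(g)M. \tag{14}$$
The quantity $\kappa$ is a regularized form of the importance score used to sparsify Cayley graphs of finite groups in [8], where polylogarithmic bounds are obtained by a combinatorial argument.

**Lemma 4.1** *There is a universal $C_1\ge1$ such that, if $K=C_1\ell^2$ and $K\delta\le\gamma$, then $\kappa\le6w$ and $\mu(w)\le C\ell$.*

**Proof:** For now let $K\ge1$ be arbitrary, with $K\delta\le\gamma$. Lemma 3.2 gives $H_\gamma\le C\ell$. By Lemma 3.1 and (14),
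$$\mu(w)\le\mu(\kappa)+1\le8H_\gamma+1\le C\ell,\qquad\lambda_\gamma\le C\ell\,\kappa .$$

It remains to compare the two norms of $A=A_g$. If $\psi$ is a unit vector supported on a set $\Omega$ of at most $e^\ell$ points, then
$$\langle\psi,A\psi\rangle^r\le\langle\psi,A^r\psi\rangle\le\mathrm{tr}(\mathbf 1_\Omega A^r\mathbf 1_\Omega)=|\Omega|\,\tau(A^r).$$
Hence $\langle\psi,A\psi\rangle\le e\,u(g)$.

For a general unit vector $\psi$ we use the IMS localization device. Put $\psi_z(k)=\psi(k)\phi(kz)$ for $z\in G$. Then $\sum_z\|\psi_z\|_2^2=1$. Moreover, $\sum_z\langle\psi_z,A\psi_z\rangle$ is the quadratic form at $\psi$ of convolution by $k\mapsto A(k)(1-d(k))$. It follows that
$$\kappa(g)\le e\,u(g)+\sum_k|A(k)|\,d(k). \tag{15}$$

Let $f_s=D_gp_s$. By the Cauchy–Schwarz inequality, $d^2\le2d$, and $d(gk)\le2d(g)+2d(k)$,
$$\sum_k|f_s(k)|d(k)\le\|D_g\sqrt{p_s}\|_2\,\big(2(p_s+gp_s)(d^2)\big)^{1/2}\le C\|D_g\sqrt{p_s}\|_2\,(s\delta+d(g))^{1/2}.$$
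Now use (10), the same subadditivity of $d$, and $s\delta e^{-2\gamma s}\le1/K$. This gives
$$\sum_k|A(k)|d(k)\le8\int_0^\infty e^{-2\gamma s}\|f_s\|_1\sum_k|f_s(k)|d(k)\,ds\le C\lambda_\gamma(g)\big(K^{-1}+d(g)\big)^{1/2}.$$
Thus the last term of (15) is at most $C_*\ell\,\kappa(g)(K^{-1}+d(g))^{1/2}$, where $C_*\ge1$ does not depend on $K$.

Take $K=8C_*^2\ell^2$. If $d(g)\le1/K$, then (15) gives $\kappa(g)\le2e\,u(g)$. Otherwise $\kappa(g)\le4/\gamma\le4v(g)$. ■

From now on $K=C_1\ell^2$. Define
$$W(x,\gamma)=1+\frac1N\sum_iw(x^i)^2 .$$

**Proposition 4.2** *There is a universal $c_0>0$ with the following property. Suppose that $K\delta\le\gamma$ and $W=W(x,\gamma)\le c_0N/r$. Then $W'=W(x',(1+1/N)\gamma)$ satisfies*
$$N\,\mathbb E_x(W'-W)\le-\tfrac12W+C\ell^2 .$$

**Proof:** Put $X=M^{-1/2}(\Delta+\gamma/N)M^{-1/2}$, so that $M'=M^{1/2}(1+X)M^{1/2}$. By (9), (14) and Lemma 4.1,
$$\|X\|\le C\big(1+w(x^i)+w(x^j)\big)/N .$$
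Therefore $\mathbb E_x\|X\|^2\le CW/N^2$. Since $w(x^k)^2\le NW$ for each $k$, we also have $\|X\|\le C\sqrt{c_0}\le1/2$ for small $c_0$.

*Damping at a fixed element.* Fix $g\ne o$, and write $B=D_gM^{-1/2}$, $A=BB^*$ and $u=u(g)$. Then
$$A'=B(1+X)^{-1}B^*=A-BXB^*+BX(1+X)^{-1}XB^* .$$
By Hölder's inequality $\|A'-A\|_{(r)}\le2\|X\|u$, and the last term has $\|\cdot\|_{(r)}$-norm at most $2\|X\|^2u$.

The differential of $\|\cdot\|_{(r)}^2$ at $A$ is the positive functional $\varphi(Y)=2u^{2-r}\tau(A^{r-1}Y)$. It satisfies $\varphi(A)=2u^2$ and $|\varphi(Y)|\le2u\|Y\|_{(r)}$. For $Y=A'-A$ we use the smoothness inequality (compare [1])
$$\|A+Y\|_{(r)}^2\le u^2+\varphi(Y)+(r-1)\|Y\|_{(r)}^2 .$$
To verify it, let $f(s)=\tau((A+sY)^r)$, which is positive on $[0,1]$. Hölder's inequality gives $f''\le r(r-1)f^{1-2/r}\|Y\|_{(r)}^2$. Hence $(f^{2/r})''\le2(r-1)\|Y\|_{(r)}^2$, as required. We deduce that
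$$u'^2\le u^2-\varphi(BXB^*)+4r\|X\|^2u^2 .$$

By (12), $N\,\mathbb E_x(M'-M)\ge M-L^2$. Hence
$$N\,\mathbb E_x(BXB^*)\ge A-D_gM^{-1}L^2M^{-1}D_g^*\ge A-4 .$$
So $N\,\mathbb E_x(u'^2-u^2)\le-(2-Cc_0)u^2+8u$. Also $v'=v/(1+1/N)$ and $1/N\le c_0$. Together these give, at every element of $G$,
$$N\,\mathbb E_x(w'^2-w^2)\le-(2-Cc_0)w^2+8w,\qquad w'\le(1+C\sqrt{c_0})\,w. \tag{16}$$

*The colliding particle.* We have
$$W'-W=\frac1N\sum_k\big(w'(x^k)^2-w(x^k)^2\big)+\frac1N\big(w'(y)^2-w'(x^i)^2\big).$$
Write $w_k=w(x^k)$ and $m_\alpha=\frac1N\sum_kw_k^\alpha$. Because $\sqrt{w'}$ is a length, (16) gives
$$w'(y)^2-w'(x^i)^2\le(1+C\sqrt{c_0})\big(w_j^2+4w_i^{1/2}w_j^{3/2}+6w_iw_j+4w_i^{3/2}w_j^{1/2}\big).$$
The mean of the last bracket is at most
$$m_2+16m_{1/2}m_{3/2}+12m_1^2\le m_2+28m_1\sqrt{m_2}.$$
Thus
$$N\,\mathbb E_x(W'-W)\le-(1-C\sqrt{c_0})\,m_2+Cm_1(1+\sqrt{m_2}).$$
Lemma 4.1 gives $m_1\le C\ell$. The result follows by taking $c_0$ small and applying Young's inequality. ■

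### 4.2 A Finite Horizon Theorem

**Theorem 4.3** *Let $0\le T<\infty$ and $\theta>0$. Assume $(\phi)$ with $\ell\ge\log(4N)$ and $\eta_0(d)\le\theta e^{-T}$. Then*
$$\varepsilon_{N,q}(T)\le Cq^2\,\ell^2(1+\theta\ell)^2\,\frac{b+\ell^2T}{N}.$$

**Proof:** We may assume $N\ge b+16T$, since the error is at most $2$. Fix $n\le NT$ and write $\mu_m=\mu(\xi_m)$.

The initial law and the transition rule (1) are invariant under permutations and under inversion of any single coordinate. The same is therefore true of the law of $\xi_n$. Expanding $\mu_n^{\otimes q}$ and separating the terms with repeated indices gives
$$\|\mathrm{Law}(\xi_n^1,\dots,\xi_n^q)-\mathbb E\mu_n^{\otimes q}\|_1\le q^2/N. \tag{17}$$

*Step 1: stopping.* Set
$$\gamma_m=8K\theta e^{-T}(1+1/N)^m,\qquad W_m=W(\xi_m,\gamma_m),\qquad\zeta_m=K\mu_m(d)/\gamma_m,$$
$$\sigma=n\wedge\inf\{m:\ \zeta_m>1\ \text{ or }\ W_m>c_0N/r\}.$$

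Let $\widehat\eta$ be the empirical measure of $\xi_0$. At generation $0$, for $g$ in its support, we have $M\ge\widehat\eta(g)L_g$. Hence $u(g)\le2/\widehat\eta(g)$. Also $v(g)\le1/(8\eta_0(g))$ for every $g\in S$.

A binomial variable $Y$ with parameters $(N,p)$ satisfies $\mathbb E(\mathbf 1_{Y>0}/Y)\le2\,\mathbb E\frac1{Y+1}\le2/(Np)$. It follows that $\mathbb EW_0\le Cb$. Furthermore $\mathbb E\zeta_0\le1/8$ and $\mathrm{Var}\,\zeta_0\le b/(64N)$. So $\mathbb P(\zeta_0>1/4)\le b/N$.

Summing Proposition 4.2 up to $\sigma$ gives
$$\mathbb EW_\sigma+\frac1{2N}\,\mathbb E\sum_{m<\sigma}W_m\le C(b+\ell^2T). \tag{18}$$

For $m<\sigma$, the conditional mean of $\zeta_{m+1}-\zeta_m$ is at most $4/N^2$, by (12). The total drift is therefore at most $4T/N\le1/4$. The conditional variance is at most $CW_m/N^2$, because
$$(1+1/N)\,\zeta_{m+1}=\zeta_m+(v(y)-v(x^i))/N .$$
If $\zeta_0\le1/4$ and $\zeta_\sigma>1$, the martingale part of $\zeta$ exceeds $1/2$ at time $\sigma$. Apply Chebyshev's inequality to this martingale and Markov's inequality to $W_\sigma$. With (18) we obtain
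$$\mathbb P(\sigma<n)\le C\ell\,(b+\ell^2T)/N. \tag{19}$$

*Step 2: telescoping.* Let $Z_m=F_{(n-m)/N}(\mu_m)$, so that $Z_n=\mu_n^{\otimes q}$. For $m<\sigma$ and $a=e^{(n-m-1)/N}-1$, we have $a\gamma_m\le8K\theta$ and $a\mu_m(d)\le8\theta$. By (14) and Lemmas 3.1(ii), 3.2 and 4.1,
$$\lambda_{1/a}\le C\big(\ell(1+\theta)+K\theta\big)\kappa\le C\ell(1+\theta\ell)\,w .$$
Consequently (13) and (18) give
$$\|\mathbb EZ_\sigma-\mathbb EZ_0\|_1\le Cq^2\ell^2(1+\theta\ell)^2(b+\ell^2T)/N .$$
Also $\|\mathbb EZ_n-\mathbb EZ_\sigma\|_1\le2\,\mathbb P(\sigma<n)$, which is bounded by (19).

*Step 3: the initial sample.* Apply Lemma 3.3 at $\mu=\eta_0$ and $t=n/N$, with the centred perturbation $\Delta=\sum_g(\widehat\eta(g)-\eta_0(g))L_g$. Minkowski's inequality and Lemmas 3.1(i) and 3.2 yield
$$(\mathbb Ez^2)^{1/2}\le\sum_g\sqrt{\eta_0(g)/N}\,\Lambda(g)\le\sqrt{b/N}\,\eta_0(\Lambda)\le C\ell(1+\theta)\sqrt{b/N}.$$
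Hence $\|\mathbb EZ_0-\eta_{n/N}^{\otimes q}\|_1\le Cq^2\ell^2(1+\theta)^2b/N$. Adding these estimates to (17) proves the theorem. ■

### 4.3 Uniform Convergence on Finite Groups

Let $G$ be finite and nontrivial, and put $\ell=\log(4N|G|)$. Collisions preserve the subgroup generated by a configuration. For a configuration that generates $G$, let $\mathrm{gap}(x)$ be the least eigenvalue of $L(x)$ on the space $\mathcal H$ of functions with zero sum.

For $f\in\mathcal H$, the average of $\|D_gf\|_2^2$ over $g\in G$ is $2\|f\|_2^2$. Each $g$ is a word of length at most $|G|$ in the coordinates of $x$, and $L_{x^i}\le NL$. Hence
$$\mathrm{gap}(x)\ge1/(N|G|^2). \tag{20}$$
The same bound holds for $1-\eta_0$ if $b\le N$.

**Lemma 4.4** *There is a universal $C_0$ with the following property. If $N\ge C_0\ell$ and the chain starts from any configuration generating $G$, then*
$$\mathbb P\big(\mathrm{gap}(\xi_m)<1/4\big)\le C/N^2\qquad\text{for all }m\ge700N\ell .$$

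**Proof:** In this proof all operators are restricted to $\mathcal H$. Fix a generating configuration and put
$$X=L^{-1/2}\Delta L^{-1/2},\qquad Q=X(1+X)^{-1}X .$$
Both $y$ and $x^j$ are coordinates of $x'$, and $x^i$ is a product of $y$ and $(x^j)^{\pm1}$. So (9) gives $L\le3L'$. In the same way $L'\le3L$. In particular $1+X\ge1/3$.

*Step 1: $N\,\mathbb E_xQ\le2/3$.* Let
$$B_k=D_{x^k}L^{-1/2},\qquad\kappa_k=\|B_k\|^2,\qquad P_k=B_k^*B_k/(2N).$$
Then $\sum_kP_k=1$ and $\kappa_k\le2N$. Letting $\gamma\downarrow0$ in Lemma 3.1 gives $\frac1N\sum_k\kappa_k\le8\log|G|$.

Expanding $D_y$ by (8) shows that
$$X=P_j+Y,\qquad Y=\frac1{2N}(B_i^*UB_j+B_j^*U^*B_i),$$
where $U$ is unitary. Therefore $\|Y\|\le\sqrt{2\kappa_i/N}$. For a unit vector $f$,
$$\|Yf\|_2^2\le\frac1N\big(\kappa_i\langle f,P_jf\rangle+\kappa_j\langle f,P_if\rangle\big).$$
It follows that $N\,\mathbb E_x\|Yf\|_2^2\le C\ell/N$ and $\mathbb E_x(\|Y\|\mid j)\le C\sqrt{\ell/N}$.

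Since $1+P_j\le(1+3\|Y\|)(1+X)$ and $0\le P_j\le1$,
$$P_j(1+X)^{-1}P_j\le(1+3\|Y\|)\,P_j^2(1+P_j)^{-1}\le\tfrac12(1+3\|Y\|)P_j .$$
Apply Minkowski's inequality to $(1+X)^{-1/2}(P_jf+Yf)$. This gives
$$\big(N\,\mathbb E_x\langle f,Qf\rangle\big)^{1/2}\le\big(\tfrac12+C\sqrt{\ell/N}\big)^{1/2}+C\sqrt{\ell/N},$$
which proves the claim for large $C_0$.

*Step 2: the logarithm.* Let $\Theta=\log L'-\log L$. By operator monotonicity, $\|\Theta\|\le\log3$. The map
$$\mathcal M(A)=\int_0^\infty L^{1/2}(L+s)^{-1}\,A\,L^{1/2}(L+s)^{-1}\,ds$$
is linear, preserves order, and fixes every function of $L$. The resolvent identity gives
$$\Theta=\int_0^\infty(L'+s)^{-1}\Delta(L+s)^{-1}ds=\int_0^\infty(L+s)^{-1}\big[\Delta-\Delta(L'+s)^{-1}\Delta\big](L+s)^{-1}ds .$$
Since $\Delta L'^{-1}\Delta=L^{1/2}QL^{1/2}$, the second formula yields $\Theta\ge\mathcal M(X-Q)$.

In the first formula, apply the Cauchy–Schwarz inequality with $\int_0^\infty L'(L'+s)^{-2}ds=1$. We get
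$$\|\Theta f\|_2^2\le\int_0^\infty\|L'^{-1/2}\Delta(L+s)^{-1}f\|_2^2\,ds=\langle f,\mathcal M(Q)f\rangle .$$
By (12) and Step 1,
$$N\,\mathbb E_x\Theta\ge\tfrac13-L,\qquad N\,\mathbb E_x\Theta^2\le\tfrac23. \tag{21}$$

*Step 3: a Lyapunov function.* Let $\beta=40\ell$, and take $C_0$ large enough that $\beta\le N/160$. Define
$$V=\mathrm{tr}\,\chi(L),\qquad\chi(z)=z^{-1/8}e^{-\beta z},\qquad Z=\Theta/8+\beta\Delta .$$
Then $\|Z\|\le1$. The Golden–Thompson inequality $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$, valid for symmetric matrices, gives
$$V'\le\mathrm{tr}\big(\chi(L)e^{-Z}\big)\le\mathrm{tr}\big(\chi(L)(1-Z+Z^2)\big).$$

By (9), $\Delta^2\le4N^{-2}(3L_{x^i}+2L_{x^j})$. So $N\,\mathbb E_x\Delta^2\le20L/N$. Combining this with (12), (21) and $Z^2\le\Theta^2/32+2\beta^2\Delta^2$, we find
$$N\,\mathbb E_x(Z^2-Z)\le-\tfrac1{48}+\tfrac18L-\beta L\big(\tfrac34-L\big).$$
The function $z/8-\beta z(3/4-z)$ is nonpositive on $[0,1/2]$ and at most $3\beta$ on $[1/2,2]$. Hence
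$$N\,\mathbb E_x(V'-V)\le-V/48+6\beta|G|e^{-\beta/2}.$$

Initially $V\le e^{2\ell}$, by (20). Also $V\ge e^{-\beta/4}$ whenever the gap is below $1/4$. Iteration and Markov's inequality bound the required probability by $e^{12\ell-m/(48N)}+C\ell e^{-9\ell}$. This is at most $C/N^2$. ■

**Proof of Theorem 1:** We may assume that $G$ is nontrivial and that $N\ge b$.

We begin with (6), where we may also assume $N\ge C_0\ell$. Put $n_*=\lceil700N\ell\rceil$. For $n\le2n_*$, apply Theorem 4.3 with $\phi$ constant and $\theta=1/\ell$. The error is at most $Cq^2\ell^2(b+\ell^3)/N$.

Now let $n>2n_*$. The initial sample fails to generate $G$ with probability at most $\sum_{g\in S}(1-\eta_0(g))^N\le b/N$. Condition on a sample that generates $G$.

By Lemma 3.1(ii), at any generation we have $\lambda_{1/a}(x^i)\le N\ell$. If $\mathrm{gap}(x)\ge1/4$, we have $\lambda_{1/a}(x^i)\le8\ell$. Lemma 4.4 therefore gives $\mathbb E\mu_m(\lambda_{1/a}^2)\le C\ell^2$ for $m\ge n_*$ and all $a$. Summing (13) over the last $n_*$ generations yields
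$$\|\mathbb E\mu_n^{\otimes q}-\mathbb EF_{n_*/N}(\mu_{n-n_*})\|_1\le Cq^2\ell^3/N .$$

By (2) and (20), $\Phi_t(\mu)$ is within $N|G|^{5/2}e^{-t}$ of the uniform law in $\ell^1$, both for $\mu=\mu_{n-n_*}$ and for $\mu=\eta_0$. This is at most $1/N$ when $t\ge n_*/N$. Removing the conditioning and using (17) proves (6).

For (5) it remains to treat $T<\infty$. We construct $\phi$ by the usual truncation of the heat kernel (see for example [4]). Let $s=e^T$ and $f=\pi_{s/2}$, so that $\|f\|_2^2=e^{-h_T}$. Concavity gives
$$\frac{\langle f,(1-\eta_0)f\rangle}{\|f\|_2^2}=-\frac{d}{ds}\log\pi_s(o)\le h_Te^{-T}.$$
The function $(f-\|f\|_2^2/4)_+$ has squared norm at least $\|f\|_2^2/2$, and its Dirichlet energy is at most that of $f$. Its normalization $\phi$, with support $\Omega$, satisfies
$$|\Omega|\le4e^{h_T},\qquad\eta_0(d)\le2h_Te^{-T}. \tag{22}$$

If $\Omega=G$, then (5) follows from (6).

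Otherwise, a self-avoiding path of at most $|\Omega|$ edges in the Cayley graph joins a maximum of $\phi$ to a zero of $\phi$. Since $\max\phi^2\ge1/|\Omega|$, the Cauchy–Schwarz inequality along this path gives $\eta_0(d)\ge1/(2b|\Omega|^2)$. Put $\ell=h_T+\log(4N)$. Then (22) implies $T\le C\ell$, and Theorem 4.3 with $\theta=2h_T$ gives (5). ■

**Remark:** Lemma 3.2 and (22) show that
$$h_T\le\mathrm{Ent}(\pi_{e^T})\le C(1+h_T)\big(h_T+\log(4|S|)\big). \tag{23}$$

### 4.4 Applications

#### 4.4.1 Empirical measures

Let $G$ be finite, and let $\eta_n^N$ be the empirical measure of $\xi_n$. Expand the square and apply (6) with $q=2$. For every $f:G\to\mathbb R$ this gives
$$\sup_{n\ge0}\ \mathbb E\big(|\eta_n^N(f)-\eta_{n/N}(f)|^2\big)^{1/2}\le C\sqrt b\ \frac{\log^{5/2}(N|G|)}{\sqrt N}\ \|f\|_\infty .$$
Up to the logarithmic factor, this is the $\mathbb L_2$ form of the uniform estimate (15) of [5], for the gas (1) and without a contraction hypothesis.

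#### 4.4.2 Sampling long random walks

Direct simulation of $\pi_s$ takes about $s$ multiplications. The gas replaces this cost by a polynomial in the entropy, times $\log s$.

**Corollary 4.5** *Given $s\ge1$, $0<\epsilon<1/2$ and a number $h\ge2-\log\pi_s(o)$, one can sample from a law within $\epsilon$ of $\pi_s$ in $\ell^1$ using at most $(bh/\epsilon)^C\log(2s)$ group operations and draws from $\eta_0$. On a finite group one may always take $h=2+\log|G|$.*

**Proof:** The norm $\|D_g\pi_u\|_1$ is nonincreasing in $u$. So Lemma 3.1(i) gives
$$\|\partial_u\pi_u\|_1\le\tfrac12\sum_g\eta_0(g)\|D_g\pi_{u/2}\|_1^2\le4\,\mathrm{Ent}(\pi_{u/2})/u .$$
With (23), this shows that
$$\|\pi_u-\pi_s\|_1\le Cbh^2\,|u/s-1|$$
for $u\in[s/2,2s]$. For other $u$ the inequality is trivial.

Let $q=\lceil(C'bh^2/\epsilon)^2\rceil$, with $C'$ a large constant. If $s\le q$, simulate the walk directly and stop after at most $2q/\epsilon$ steps.

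Otherwise choose $N\ge q$, polynomial in $bh/\epsilon$, so that the right side of (5) at $T=\log s$ is at most $\epsilon/2$. Run $n=\lfloor N\log(1+s/q)\rfloor$ generations, and put $a=e^{n/N}-1$. Then $n/N\le T$ and $|qa/s-1|\le2/N$.

Independently replace each of the first $q$ particles by $o$ with probability $1/(1+a)$, and output their product. Since $R=(1+a\eta_{n/N})/(1+a)$, the output law is within $\epsilon/2$ of $R^q=\mathbb E\,\pi_{aE}$. Here $E$ is a sum of $q$ independent standard exponential variables. The bound $\mathbb E|aE/s-1|\le3/\sqrt q$ finishes the proof. ■

## 5 A lower bound on the population

Two effects limit a small population. It produces entropy at a bounded rate, and chance cancellations of collisions eventually blur its clock.

**Proof of Theorem 2:** It suffices to treat finite $T$, since the case $T=\infty$ follows by taking limits.

*Step 1: counting.* Let $t\in[1,T]$ be an integer. The law of $\xi_{Nt}^1$ is carried by a set $A$ with $|A|\le|S|^N(4N^2)^{Nt}$. By hypothesis, $\eta_t(A)\ge9/10$.

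In (2), the values $s\ge1/2$ correspond to walk times $as\ge e^t/4$. By concavity, the atoms of $\eta_0\pi_{as}$ at these times are at most $e^{-h_t/4}$. Thus $9/10\le1/2+|A|e^{-h_t/4}$, and
$$h_t\le CN\,(t\log N+\log|S|). \tag{24}$$

Let $t_0=C_2N^3$, where $C_2$ is a large even integer, and put $t_1=2t_0+\lceil\log|S|\rceil$. Recall that $h_T\le e^T$. By concavity, also $h_T\le e\,h_{\lfloor T\rfloor}$. So (24) proves (7) when $T\le t_1+4$. Assume from now on that $T>t_1+4$.

*Step 2: cancellations.* Each of the $4N(N-1)$ moves is undone by one of these moves. The transition kernel $\mathsf P$ therefore satisfies $\mathsf P^2=\alpha I+(1-\alpha)\mathsf Q$, where $\alpha=1/(4N^2)$ and $\mathsf Q$ is a Markov kernel. Hence $\mathsf P^{2k}=\mathbb E\,\mathsf Q^{Y_k}$, with $Y_k$ binomial with parameters $(k,1-\alpha)$.

The law of $Y_k$ is unimodal, and its atoms are at most $C/\sqrt{k\alpha}$. Shifting it by one therefore changes it by at most $C/\sqrt{k\alpha}$ in $\ell^1$. Consequently
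$$\|\mathrm{Law}(\xi_{2k+2})-\mathrm{Law}(\xi_{2k})\|_1\le CN/\sqrt k .$$
Let $t$ be an even integer in $[t_0,T-4]$. Sum $2N$ of these inequalities and use the hypothesis at times $t$ and $t+4$. For large $C_2$ we obtain
$$\|\eta_{t+4}-\eta_t\|_1\le\tfrac15+CN^{3/2}t^{-1/2}\le\tfrac14. \tag{25}$$

*Step 3: a gap in the spectrum.* Suppose that $z\in[e^{-t-3},e^{-t-1}]$ lies in the spectrum of $1-\eta_0$. By (2) and the spectral theorem,
$$\|\eta_t-\eta_{t+4}\|_1\ge\frac{1-z}{1-z+e^tz}-\frac{1-z}{1-z+e^{t+4}z}\ge\frac25 .$$
This contradicts (25). Taking the union over $t$, we see that $\varrho$ gives no mass to $[e^{3-T},e^{-t_0-1}]$.

Formula (4) at $s=e^T$ gives $\varrho([0,e^{3-T}])\le\exp(e^3-h_T)$. At $s=e^{t_1}$ it then gives
$$e^{-h_{t_1}}\le\exp(e^3-h_T)+\exp(-e^{t_1-t_0-1}).$$
For large $C_2$, (24) implies $e^{t_1-t_0-1}\ge|S|e^{t_0-1}\ge h_{t_1}+1$. Therefore $h_T\le h_{t_1}+C$, and (24) at $t_1$ proves (7). ■

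We close with the lifetime of the approximation on an infinite group,
$$T_N=\sup\{T:\ \varepsilon_{N,1}(T)\le1/10\}.$$
In this paragraph constants may depend on $(G,\eta_0)$. For large $N$, Theorems 1 and 2 give
$$cN^{1/9}\le h_{T_N}\le CN^4\log N .$$
The classical return probability estimates [20] turn this into two regimes.

- If balls of radius $k$ have volume of order $k^D$, with $D\ge1$, then $\pi_s(o)\asymp s^{-D/2}$ as $s\to\infty$. The lifetime is polynomial: $cN^{1/9}\le T_N\le CN^4\log N$.
- If their volume is at least $\exp(ck^\alpha)$ for some $\alpha\in(0,1]$, then $\pi_s(o)\le C\exp(-cs^{\alpha/(\alpha+2)})$. Together with $h_T\le e^T$, this gives $T_N\asymp\log N$.

The exponential growth in time of the general error bounds is thus unavoidable in the second case and can be replaced by polynomial growth in the first.
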